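# Gaussian Graphical Model Selection without Degree Bounds: Diagonally Dominant Families and Necessary Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the graph of a $p$-dimensional Gaussian model from i.i.d. samples when the graph may contain hubs of arbitrary degree. Edge strength is measured against the best single-variable prediction errors of the two endpoints, so it need not decay with the degree. Suppose that every edge has strength $p^{-o(1)}$, that the spectrum is polynomially bounded above and below, and that the precision matrix is walk-summable and becomes diagonally dominant under an unknown rescaling of distortion $p^{o(1)}$. We give a polynomial-time algorithm that then recovers the graph exactly from $p^{o(1)}$ samples. No assumption is made on degrees, girth, separators or correlation decay. The dominance condition is sharp: relaxing it by a factor $1+\epsilon$ forces $\Omega(\epsilon p)$ samples, even at constant edge strength.

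**Keywords:** Gaussian graphical models, hubs, walk-summability, diagonal dominance, necessary conditions.

## 1 Introduction

A central aim of graphical model selection is to identify models whose graphs can be recovered efficiently from far fewer samples than variables. Trees are the classical example. The Chow–Liu algorithm [2] recovers a Gaussian tree from $O(\log p)$ samples, whatever its degrees, if the magnitudes of the edge correlations stay away from zero and one.

For graphs with cycles, convex relaxations [3, 4] succeed under incoherence conditions. Anandkumar, Tan and Willsky [1] replaced these by walk-summability [5] and small local separators. They obtained sample complexity $O(\kappa^{-2}\log p)$, where $\kappa$ is the smallest absolute partial correlation of an edge. Later work removed the separators. For maximum degree $\Delta$, Misra, Vuffray and Lokhov [6] learn any model from $O(\Delta\kappa^{-2}\log p)$ samples in time $p^{O(\Delta)}$. Kelner, Koehler, Meka and Moitra [7] learn any walk-summable model from $O(\Delta\kappa^{-4}\log p)$ samples in polynomial time.

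Even the bound of [1] depends on the degree implicitly. In a walk-summable model the squared partial correlations at a node sum to less than one, so $\kappa^{-2}>\Delta$. One hub of polynomial degree therefore makes all these bounds polynomial in $p$. We ask when the degree-free behavior of trees survives on arbitrary graphs.

### 1.1 Summary of Results

We show that it survives, up to a sub-polynomial factor, under approximate diagonal dominance. Let $\tau$ be the edge strength and $D$ the distortion needed to make a walk-summable model diagonally dominant (Definitions 1 and 2). If the spectrum lies in $[p^{-O(1)},p^{O(1)}]$ and $\tau\ge p^{-O(1)}$, a polynomial-time algorithm recovers the graph from

$$n=D^{O(1)}\exp\Big\{O\Big((\log p)^{2/3}\big(\log\tfrac{\log p}{\tau}\big)^{1/3}\Big)\Big\}$$

samples (Theorem 1). This is $p^{o(1)}$ whenever $D$ and $1/\tau$ are. The result allows adjacent hubs, polynomially large separators, arbitrary signs and unknown unequal weights.

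We also show that the boundary is sharp. If absolute off-diagonal row sums may exceed the diagonal by a factor $1+\epsilon$, every estimator needs $\Omega(\epsilon p)$ samples (Theorem 2).

We do not obtain $O(\log p)$ samples, and our bound is not sub-polynomial for walk-summable models with polynomially large $D$.

## 2 Preliminaries

### 2.1 Graphical Models

Let $X\sim\mathcal N(0,\Sigma)$ be indexed by $V$, with $|V|=p$ and $J=\Sigma^{-1}$. The graph $G$ joins $i\neq j$ when $J_{ij}\ne0$. Write $\sigma^2_{i|S}=\operatorname{Var}(X_i\mid X_S)$. For matrices, $|\cdot|$ and $\le$ are entrywise, and an added scalar is added to every entry.

Let $\bar J$ have diagonal entries $J_{ii}$ and off-diagonal entries $-|J_{ij}|$. The model is *walk-summable* if $\bar J\succ0$.

For $A\subseteq V$ and $L=V\setminus A$, the precision matrix of $X_A$ is

$$J^A=J_{AA}-F,\qquad F=J_{AL}J_{LL}^{-1}J_{LA}.$$

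We call $F$ the *fill-in*. The matrices $\bar J^A$ and $\bar F$ are defined in the same way from $\bar J$.

### 2.2 Tractable Model Families

**Definition 1 (Edge Strength).** Let $s_i=\min_{j\ne i}\sigma_{i|j}$. The strength of the edge $(i,j)$ is $|J_{ij}|s_is_j$.

Since $s_i^2\ge1/J_{ii}$, the strength is at least the absolute partial correlation. It can be polynomially larger.

**Definition 2 ($D$-Dominance).** A walk-summable model is $D$-dominant if $\bar Jv\ge0$ for some $v\in[1,D]^V$.

Every walk-summable model is $D$-dominant for some finite $D$, with $v\propto\bar J^{-1}\mathbf 1$. The value of $D$ depends on the units of the variables. The algorithm does not know $v$.

**(Example 1) Diagonally Dominant Models:** These have $D=1$. They include Gaussian free fields, where $J$ is the Laplacian of a connected network with one node grounded. If all conductances are at least one and all pairwise effective resistances are at least $r$, every edge has strength at least $r/2$.

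**(Example 2) Hubs without Small Separators:** Take a free field with unit conductances. Tie two hubs to the ground, join them by $m$ disjoint paths of length $m$, and optionally add a direct edge. All strengths are at least $1/5$. The hubs have degree about $\sqrt p$, and blocking the paths takes $m$ nodes. Together the paths are exactly as strong as the direct edge.

**(Example 3) Shallow Trees:** A unit-variance tree of depth $h$, with absolute edge correlations in $[\theta,1-\theta]$, has strengths at least $\theta^2$. Taking $v_i\propto|\Sigma_{i,\mathrm{root}}|$ gives $D\le\theta^{-h}$.

## 3 Method and Guarantees

### 3.1 Assumptions

The algorithm is given $N$, $D$ and $\tau\in(0,1]$, with $N\ge\max(p,1/\tau,16)$.

**(A1) Spectrum:** The eigenvalues of $J$ lie in $[1/N,N]$.

**(A2) Dominance:** The model is walk-summable and $D$-dominant.

**(A3) Edge Strength:** Every edge has strength at least $\tau$.

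Set

$$\Lambda=\frac{\log N}{\tau},\qquad R=\exp\{(\log N)^{2/3}(\log\Lambda)^{1/3}\}.$$

Note that $\Lambda\le R^2$.

### 3.2 Peeling with Calibrated Fill-in

The algorithm keeps a set $A$ of unresolved nodes, initially $V$. All edges touching $L=V\setminus A$ have already been found, along with approximate weights. Each round has three steps and uses fresh samples.

1. Estimate the fill-in $F$ that $L$ induces on $A$.
2. For each $u\in A$, subtract the fill-in and search greedily for the neighbors of $u$ in $A$.
3. Move to $L$ every node whose search passes a completeness test.

**Theorem 1 (Structural Consistency).** *There is an absolute constant $C$ such that, under (A1)–(A3), the graph $G$ can be recovered with probability at least $1-1/N$ from $n\ge(DR)^C$ samples, in time polynomial in $p$ and $n$.*

Time is counted in real arithmetic, with linear programming and eigenvector computation as subroutines. The constant $C$ is large, and we have not optimized it.

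**Comparison with earlier approaches.** In Example 2 the bounds of [6, 7] are at least linear in $p$, and the assumptions of [1] fail. Theorem 1 gives $p^{o(1)}$. Recent estimators based on spectral sparsification or effective resistance appear in [14, 15]. We know of no earlier sub-polynomial guarantee for arbitrary graphs and degrees, even for free fields.

**Proof outline.** A version of Foster's resistance identity [9] shows that most nodes of any set $A$ have few neighbors within $A$. Thus a hub becomes easy once most of its neighbors are resolved. The greedy search after conditioning on one variable follows ideas in [7].

The main difficulty is the fill-in. It sums walks of polynomial length, so substituting estimated weights can magnify errors polynomially. We instead lengthen the walks by a factor $R$ at a time, in the spirit of repeated squaring [13], and recalibrate from data at each scale. This reduces the error growth per scale from a factor of about $R$ to $O(\log^2N)$. The recalibration uses expander decomposition [10] and the geometric mean of two Green's functions, a device from the theory of Schrödinger operators [11, 12].

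### 3.3 Proof of Theorem 1

We repeatedly use the following fact [16]. For an $m$-dimensional centered Gaussian vector, $O((m+t)/\varepsilon^2)$ samples give a sample covariance within a factor $1\pm\varepsilon$ of the truth in the semidefinite order, with probability at least $1-2e^{-t}$.

First use $O(\log N)$ samples to find numbers in $[s_i/2,s_i]$. In the rest of the proof $s_i$ denotes these numbers, and $\tau$ is replaced by $\tau/4$, with $\Lambda$ and $R$ unchanged. We use only $s_i\le\sigma_{i|j}$ and (A3).

Let $C_0$ be a sufficiently large absolute constant and put $\eta_0=(DR)^{-C_0}R^{-240}$. If $\eta_0<1/N$, then $(DR)^C$ exceeds a large multiple of $N^5$. Thresholding the inverse sample covariance then succeeds, since $J_{ii}s_i^2\le2p$ by Lemma 1(b) below. So assume $\eta_0\ge1/N$. In particular, $N$ is large and $D,R\le N$.

Put $k=\lceil15\log N/\log R\rceil$. Each of the next two propositions uses $\eta^{-O(1)}$ fresh samples and polynomial time, and fails with probability at most $N^{-5}$.

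**Proposition 1 (Peeling).** *Let $1/N\le\eta\le(DR)^{-C_0}$. Given $\hat F$ with $|\hat F-F|\le\eta\bar F+2N^{-8}$, one can select a subset of $A$ containing every $u$ with $J^A_{uu}s_u^2\le R$. For every selected node, one finds exactly its neighbors in $A$, and the corresponding entries of $J$ to relative error $2\eta/\tau$.*

**Proposition 2 (Fill-in).** *Let $\eta\ge1/N$ and $\Lambda^{3k}\eta\le(DR)^{-C_0}$. Given symmetric estimates with $|\tilde J_{ij}-J_{ij}|\le\eta|J_{ij}|$ for all $i\in L$ and $j\ne i$, one can compute $\hat F$ with $|\hat F-F|\le\Lambda^{3k}\eta\bar F+2N^{-8}$.*

They are proved in Appendices B and C. Alternate them, starting from $F=0$ and $\eta=\eta_0$. By Lemma 1(b), a round leaves at most $2|A|/R$ unresolved nodes, so there are at most $3\log N/\log R$ rounds. Each multiplies the error bound by at most $\Lambda^{5k}$. The total growth is at most

$$\Lambda^{240(\log N/\log R)^2}=R^{240}.$$

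Hence the hypotheses hold in every round. A union bound completes the proof. ∎

## 4 Necessary Conditions for Model Selection

A lower bound on edge strength is needed. Consider unit-variance models with a single edge of correlation $\tau\le1/2$. They have $D=1$ and strength $\tau$, and Fano's inequality requires $n=\Omega(\tau^{-2}\log p)$, as in [8]. So $p^{o(1)}$ samples can suffice over the class only if $\tau=p^{-o(1)}$.

The dominance condition cannot be relaxed by any constant factor.

**Theorem 2 (Converse beyond Dominance).** *Let $0<\epsilon\le1$ and $p\ge50/\epsilon$. There are two Gaussian models with different graphs, spectra in $[1/(2p),2p]$, edge strengths at least $1/6$, and*

$$\sum_{j\ne i}|J_{ij}|\le(1+\epsilon)J_{ii}\quad\text{for all }i,$$

*such that any estimator using $n\le\epsilon p/16$ samples errs on one of them with probability at least $3/8$.*

In these models the matrix of absolute partial correlations has spectral norm at most $1+\epsilon$, whereas walk-summability requires a norm below one.

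*Proof.* Let $q=\lfloor p/5\rfloor$ and $m=2\lfloor\epsilon q\rfloor$, so that $m\ge\max(12,\epsilon p/4)$. Let $X_u,X_w$ be independent standard normals. Give each of them $q$ leaves, equal to their hub plus independent standard normal noise. For $t\in\{0,1\}$, add the variables

$$X_j=\tfrac12X_u+\Big(\frac{(-1)^j}{3}+\frac tm\Big)X_w+\xi_j,\qquad j=1,\dots,m,$$

with independent standard normal $\xi_j$. All remaining variables are independent standard normals.

Then $J_{uw}=t/2$, so the two graphs differ. Non-hub rows are diagonally dominant. A hub row has diagonal at least $1+q$ and absolute off-diagonal sum at most $q+m/2+1/2\le(1+\epsilon)(1+q)$.

Hubs have $s_i^2\ge1/2$ and other nodes have $s_i^2\ge1$. Hub-to-nonhub edges have weight at least $1/4$, so all strengths are at least $1/6$. Both $J$ and $\Sigma$ have trace at most $2p$, which gives the spectral bound.

The Kullback–Leibler divergence between the models is $m\cdot\frac1{2m^2}=\frac1{2m}$. For $n\le m/4$, Pinsker's inequality bounds the total variation distance between the sample laws by $1/4$. ∎

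## 5 Conclusion

For polynomially conditioned walk-summable models with edge strength $p^{-o(1)}$, diagonal dominance up to distortion $p^{o(1)}$ permits efficient recovery from $p^{o(1)}$ samples on every graph. Relaxing dominance by a constant factor raises the requirement to $\Omega(p)$. It remains open whether $O(\log p)$ samples suffice at constant $D$ and $\tau$, and whether the dependence on $D$ can be removed. Its only essential use is in Step 3 of Lemma 2.

## Appendix A: Walk-summable Models

**Lemma 1.** *Let $J$ be walk-summable.*

*(a) For distinct $i,j\in B\subseteq V$, we have $|J^B_{ij}|\le|\bar J^B_{ij}|\le1/(\sigma_{i|j}\sigma_{j|i})$. Also $J^B\preceq2\operatorname{diag}(J^B)$.*

*(b) For every $B\subseteq V$, we have $\sum_{i\in B}J^B_{ii}s_i^2\le2|B|$.*

*(c) Let $u\in A$, and let $|\theta_a|\le|J_{ua}|+\bar F_{ua}$ for $a\in A\setminus u$. Then $\operatorname{Var}(\theta\cdot X\mid X_u)$ and $\sum_a\theta_a^2s_a^2$ are both at most $J^A_{uu}$. For $b\in S\subseteq A\setminus u$, the coefficient of $X_b$ in the regression of $\theta\cdot X$ on $(X_u,X_S)$ has magnitude at most $1/(\sigma_{u|b}\sigma_{b|u})$.*

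*Proof.* (a) Expanding in walks gives $|J_{LL}^{-1}|\le\bar J_{LL}^{-1}$ for every $L$. Hence $|J^B_{ij}|\le-\bar J^B_{ij}$ and $J^B_{ii}\ge\bar J^B_{ii}$. So $J^B$ is walk-summable, which gives the semidefinite bound. Eliminating more nodes only increases $-\bar J^B_{ij}$. For $B=\{i,j\}$, positive definiteness bounds it by $(J^B_{ii}J^B_{jj})^{1/2}=1/(\sigma_{i|j}\sigma_{j|i})$.

(b) The claim is scale-invariant, so rescale $J^B$ to be diagonally dominant, with row slacks $m_i\ge0$. With the appropriate signs,

$$|B|=\operatorname{tr}(J^B\Sigma_{BB})=\sum_{i<j}|J^B_{ij}|\operatorname{Var}(X_i\pm X_j)+\sum_im_i\Sigma_{ii}.$$

Now use $\operatorname{Var}(X_i\pm X_j)\ge(s_i^2+s_j^2)/2$ and $\Sigma_{ii}\ge s_i^2$.

(c) The hypothesis says $|\theta_a|\le|\bar J^A_{ua}|$. Let $\bar C$ be the inverse of the $A\setminus u$ block of $\bar J^A$. It dominates $|\operatorname{Cov}(X_{A\setminus u}\mid X_u)|$. Positive definiteness gives $|\theta|^T\bar C|\theta|\le\bar J^A_{uu}\le J^A_{uu}$, which proves the first two bounds.

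With $U=A\setminus(S\cup u)$, the regression coefficient is $\theta_b-\theta_U^T(J^A_{UU})^{-1}J^A_{Ub}$. Replacing each factor by its barred majorant bounds its magnitude by $|\bar J^{S\cup u}_{ub}|$. Apply (a). ∎

## Appendix B: Proof of Proposition 1

Rescale so that every $s_i=1$, and fix $u\in A$. Define

$$T=\sum_{a\in A\setminus u}J_{ua}X_a,\qquad Z=\sum_{a\in A\setminus u}F_{ua}X_a,$$

and define $\hat Z$ in the same way from $\hat F$. For $b\in S\subseteq A\setminus u$, let $\theta_b(S)$ be the coefficient of $X_b$ in the regression of $T$ on $(X_u,X_S)$. For $b\notin S$, put $g_b(S)=|\theta_b(S\cup b)|\,\sigma_{b|S\cup u}$. Adding $b$ to $S$ lowers $\operatorname{Var}(T\mid X_u,X_S)$ by $g_b(S)^2$.

The variable $J^A_{uu}X_u+T-Z$ has covariance one with $X_u$ and zero with $X_{A\setminus u}$. Therefore

$$\theta_b(S)=J^{S\cup u}_{ub}+[\text{coefficient of }X_b\text{ in the regression of }Z\text{ on }(X_u,X_S)].\tag{1}$$

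Estimate $\theta_b$ and $g_b$ from (1), using $\hat Z$ and sample covariances.

**Procedure.** Put

$$d=R/\tau^2,\qquad\gamma_0=\frac{\tau^2}{40d^2},\qquad m_0=\lceil4R/\gamma_0^2\rceil,\qquad\gamma_1=\frac{\tau^2}{20(m_0+2)}.$$

Candidates $b$ range over $A\setminus(S\cup u)$.

1. Reject $u$ if the sample value of $\operatorname{Var}(\hat Z\mid X_u)$ exceeds $3R$.
2. Start from $S=\emptyset$. While some $b$ has $\hat g_b(S)>\gamma_0$, add one such $b$. Reject $u$ if $|S|$ exceeds $m_0$.
3. Add simultaneously all $b$ with $\hat\sigma^2_{b|S\cup u}\le1/5$.
4. Select $u$ if every remaining $b$ has $\hat g_b(S)\le\gamma_1$. Report those $b\in S$ with $|\hat\theta_b(S)|\ge\tau/2$.

**Accuracy.** Take enough samples that the covariance of $(X_u,X_S,\hat Z)$ is accurate to relative error $\varepsilon=\eta/(Cm_0)$ for all $u$ and all $|S|\le2m_0+2$. A union bound shows that $O(m_0\varepsilon^{-2}\log N)$ samples suffice.

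These sets are large enough. If Step 3 adds $m$ nodes, each has true conditional variance at most $1/4$. Lemma 1(b) then gives $4m\le2(m_0+1+m)$, so the final set has size at most $2m_0+1$.

For a node passing Step 1, the error in (1) has three sources:

- The relative error in $\hat F$ contributes at most $\eta/\sigma_{b|u}$, by Lemma 1(c).
- The additive error in $\hat F$ changes $Z$ by a variable of standard deviation at most $2N^{-6}$. It contributes at most $2N^{-6}(J^{S\cup u}_{bb})^{1/2}$.
- Sampling contributes at most $2\varepsilon\big((J^{S\cup u}_{uu})^{1/2}+2\sqrt R\big)(J^{S\cup u}_{bb})^{1/2}$.

The diagonal entries here are $O(m_0)$ by Lemma 1(b). Thus

$$|\hat\theta_b-\theta_b|\le2\eta,\qquad|\hat g_b-g_b|\le\varepsilon g_b+3\eta.$$

Our choice of $C_0$ makes $\eta$ much smaller than $\gamma_0$ and $\gamma_1$.

**Selected nodes are correct.** Let $U$ be the set of neighbors of $u$ in $A\setminus S$, and put $m=|U|$ and $B=U\cup S\cup u$. Lemma 1(a) gives $J^B_{UU}\preceq2\operatorname{diag}(J^B_{UU})$ and $|J_{ua}|\sigma_{a|u}\le1$. Hence

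$$\sum_{a\in U}\frac{\tau^2}{2J^B_{aa}}\le\operatorname{Var}(T\mid X_u,X_S)=\sum_{a\in U}J_{ua}\operatorname{Cov}(T,X_a\mid X_u,X_S)\le m\max_bg_b(S).\tag{2}$$

By Cauchy–Schwarz and Lemma 1(b), the left side is at least $\tau^2m^2/(4|B|)$. If $m\ge1$, then

$$\max_bg_b(S)\ge\frac{\tau^2}{4(|S|+2)}>2\gamma_1,$$

and Step 4 does not select $u$. So a selected node has $U=\emptyset$ and $\theta_b(S)=J_{ub}$. Its neighbors and weights are reported as claimed.

**Every node with $J^A_{uu}\le R$ is selected.** By Lemma 1(c), such a node passes Step 1, has at most $d$ neighbors in $A$, and satisfies $\operatorname{Var}(T\mid X_u)\le R$. Each greedy addition lowers the variance by at least $\gamma_0^2/4$. So Step 2 ends without rejection, with every $g_b(S)\le2\gamma_0$.

Now (2) gives $J^B_{aa}\ge\tau^2/(4d\gamma_0)=10d$ for each missing neighbor $a$. The matrix $J^B_{UU}$ has at most $d$ rows, and its off-diagonal entries have magnitude at most one. Its eigenvalues are therefore at least $9$, so $\sigma^2_{a|S\cup u}\le1/9$. Step 3 adds every missing neighbor. Afterwards every $g_b(S)$ is zero, and $u$ is selected. ∎

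## Appendix C: Proof of Proposition 2

Here $C$ denotes an absolute constant that may change between lines and does not depend on $C_0$.

### C.1 A Chain of Noisy Models

Put $\rho=1/R$ and $c^2=2N^2$. Start with $Y=(cX_L,X_A)$. In each of $k$ phases, replace $Y_L$ by $\sqrt\rho\,Y_L$ plus independent standard Gaussian noise. Samples of $Y$ can be generated from samples of $X$. Write the precision matrix of $Y$ as

$$M=\begin{pmatrix}I-K&-B\\-B^T&J_{AA}-\Phi\end{pmatrix}.$$

Initially $K=I-J_{LL}/c^2$, $B=-J_{LA}/c$ and $\Phi=0$. Eliminating the old $Y_L$ shows that one phase acts by

$$K'=\rho\Gamma,\qquad B'=\sqrt\rho\,\Gamma B,\qquad\Phi'=\Phi+B^T\Gamma B,\qquad\text{where }\Gamma=((1+\rho)I-K)^{-1}.\tag{3}$$

Bars denote the same quantities computed from $\bar J$. By induction, $\bar K,\bar B,\bar\Phi,\bar\Gamma$ dominate $|K|,|B|,|\Phi|,|\Gamma|$.

At every phase there is $\chi>0$ with $\bar M\chi\ge0$ and $\chi_L=v_L$. Initially take $\chi\propto(cv_L,v_A)$. In a phase, the barred joint precision matrix maps $(\chi_L,\sqrt\rho\chi_L,\chi_A)$ to a nonnegative vector. Eliminating the first block preserves this property, and we then renormalize. In particular,

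$$\bar K\chi_L+\bar B\chi_A\le\chi_L,\qquad\|\bar K\|\le1.\tag{4}$$

Let $-Q_{ij}$ and $-\bar Q_{ij}$ be the off-diagonal entries of $M$ and $\bar M$. We have $M_{ii}\ge\bar M_{ii}\ge\sum_{j\ne i}\bar Q_{ij}\chi_j/\chi_i$. So for any vector $x$ and any signs $\omega_{ij}=\pm1$,

$$x^TMx\ge\frac12\sum_{i<j}(\bar Q_{ij}+\omega_{ij}Q_{ij})\chi_i\chi_j\Big(\frac{x_i}{\chi_i}-\omega_{ij}\frac{x_j}{\chi_j}\Big)^2,\tag{5}$$

and every summand is nonnegative.

We maintain estimates, with $\tilde K$ symmetric, such that

$$|\tilde K-K|\le\eta\bar K+\zeta,\qquad|\tilde B-B|\le\eta\bar B+\zeta,\qquad|\tilde\Phi-\Phi|\le\eta\bar\Phi+\zeta.\tag{6}$$

Throughout, $1/N\le\eta\le(DR)^{-C_0}$, $\zeta\le N^{-30}$, and $\ell:=2\log(1/\zeta)\le C\log^2N$. Initially (6) holds with the given estimates and $\tilde K_{ii}=1$, because $J_{ii}/c^2\le\eta/2$.

Define

$$E=K-\tilde K,\qquad P=|\tilde K|,\qquad K^+=(1+\eta)\bar K+(\zeta/\eta)\mathbf 1\mathbf 1^T,\qquad\mathcal E(w)=w^T((1+\rho)I-\tilde K)w.$$

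Then $|K|,P\le K^+$, $|E|\le\eta K^+$, $\|K^+\|\le1+2\eta$, and $\mathcal E(w)\ge\rho\|w\|^2/2$.

### C.2 Estimating Quadratic Forms

**Lemma 2.** *For fixed $w\in\mathbb R^L$, one can estimate $w^TEw$ to error $C\eta\,\mathcal E(w)$ from $O((\eta\rho)^{-2}\log N)$ fresh samples, with failure probability at most $N^{-10}$.*

*Proof.* **Step 1: Form cells.** Find $\pi\in[1,D]^L$ with $P\pi\le(1+2\eta)\pi$. This linear program is feasible, since $v_L$ satisfies it. Put $c_{ij}=P_{ij}\pi_i\pi_j$ and $z_i=|w_i|/\pi_i$. Then

$$\frac12\sum_{i,j}c_{ij}(z_i-z_j)^2\le(1+2\eta)\|w\|^2-|w|^TP|w|\le\mathcal E(w).\tag{7}$$

For $l\in\mathbb Z$, let $f_l(z)=z\cos(90^\circ\cdot(\log_2z-l))$ on $2^{l-1}<z<2^{l+1}$, and let $f_l=0$ elsewhere. Then $\sum_lf_l(z)^2=z^2$. Differentiating shows that $\sum_l(f_l(z)-f_l(z'))^2\le7(z-z')^2$.

Let $U_l=\{i:f_l(z_i)>0\}$, and give node $i$ mass $\mu_i=\pi_i^2$. Put $\lambda=(\rho/(2\log_2(pD^2)))^2$. Split each $U_l$ recursively until every cell $S$ satisfies

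$$\sum_{i<j\in S}c_{ij}(y_i-y_j)^2\ge\lambda\min_a\sum_{i\in S}\mu_i(y_i-a)^2\quad\text{for all }y.\tag{8}$$

Since $\sum_jc_{ij}\le2\mu_i$, Cheeger's inequality supplies a cut whenever (8) fails, of weight at most $2\sqrt\lambda$ times the mass of its lighter side. A node lies on the lighter side at most $\log_2(pD^2)$ times. So the total cut weight in $U_l$ is at most $\rho\,\mu(U_l)$.

**Step 2: Split $w$.** For each cell $S$ of each $U_l$, define a vector $g$ by $g_i=\operatorname{sgn}(w_i)\pi_if_l(z_i)1_{\{i\in S\}}$. Summing over these vectors gives $\sum_gg_i^2=w_i^2$. Put

$$\Delta_{ij}=|w_iw_j|-\sum_g|g_ig_j|=\frac{\pi_i\pi_j}{2}\Big[\sum_g\Big(\frac{|g_i|}{\pi_i}-\frac{|g_j|}{\pi_j}\Big)^2-(z_i-z_j)^2\Big]\ge0.$$

By (7) and the cut bound,

$$\sum_{i,j}P_{ij}\Delta_{ij}\le7\mathcal E(w)+2\rho\sum_l4^{l+1}\mu(U_l)\le7\mathcal E(w)+64\rho\|w\|^2.$$

Also $\sum_{i,j}(K^+-P)_{ij}\Delta_{ij}\le|w|^T(K^+-P)|w|\le\mathcal E(w)$. Consequently,

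$$\Big|w^TEw-\sum_gg^TEg\Big|\le\eta\sum_{i,j}K^+_{ij}\Delta_{ij}\le C\eta\,\mathcal E(w).\tag{9}$$

**Step 3: One regressor controls each cell.** On a cell $S$, take $\omega_{ij}=\operatorname{sgn}\tilde K_{ij}$ and set

$$\mathcal Q(y)=\sum_{i<j\in S}c_{ij}(y_i-\omega_{ij}y_j)^2.$$

Let $y^0$ be a lowest eigenvector of $\mathcal Q$ in $\ell^2(\mu)$, and put $Z=\sum_{i\in S}\pi_iy^0_iY_i$. We claim that

$$\operatorname{Var}(e\cdot Y\mid Z)\le CD^8\lambda^{-1}\|e\|^2\quad\text{for all }e\text{ supported on }S.\tag{10}$$

This is immediate for a singleton, so let $|S|\ge2$.

The second eigenvalue of $\mathcal Q$ is at least $\lambda/600$. To see this, normalize $\mu$ to a probability on $S$, and take any orthonormal $y,y'$. At each node, one of $|y|$, $|y'|$ and $|y+y'|/\sqrt2$ differs from $1$ by at least $0.1$. So one of these three functions has mean squared distance at least $1/300$ from $1$. Being nonnegative with unit norm, it has variance at least $1/600$. Now apply (8), using $|y_i-\omega_{ij}y_j|\ge\big||y_i|-|y_j|\big|$.

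Next let $x\in\mathbb R^V$ satisfy $\sum_{i\in S}\pi_iy_i^0x_i=0$, and put $y_i=x_i/v_i$ on $S$. In $\ell^2(\mu)$, the vector $y$ is orthogonal to $(v_iy_i^0/\pi_i)_i$, which has cosine at least $D^{-2}$ with $y^0$. So the component of $y$ orthogonal to $y^0$ has norm at least $D^{-2}\|y\|_\mu\ge D^{-3}\|x_S\|$.

By (6), $\bar K_{ij}+\omega_{ij}K_{ij}\ge P_{ij}-\zeta$. Hence (5) gives

$$x^TMx\ge\frac{\mathcal Q(y)}{2D^2}-\zeta pD\|x_S\|^2\ge\frac{\lambda}{CD^8}\|x_S\|^2.$$

The conditional variance in (10) is the supremum of $(e\cdot x)^2/x^TMx$ over such $x$. This proves (10).

**Step 4: Estimate each piece.** For a piece $g$ on the cell $S$, put

$$T_0=g^T((I-K)Y_L-BY_A),\qquad T=g^T((I-\tilde K)Y_L-\tilde BY_A).$$

The additive errors in (6) contribute variance at most $\eta^2\|g\|^2$ to $T-T_0$, since $\|\operatorname{Cov}Y\|\le4N^3$. The rest has the form $\sum_{i\in L,\,j\in V}g_ia_{ij}Y_j$, with $|a|\le\eta[\bar K\ \ \bar B]$.

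Now take $\omega_{ij}=\operatorname{sgn}Q_{ij}$, and write this sum as $e\cdot Y+W$, where

$$W=\sum_{i\in L}\sum_{j\ne i}g_ia_{ij}\chi_j\Big(\frac{Y_j}{\chi_j}-\omega_{ij}\frac{Y_i}{\chi_i}\Big).$$

The vector $e$ is supported on $S$, and (4) gives $|e_i|\le\eta|g_i|$. Viewing $W$ as a linear form, Cauchy–Schwarz and (5) give

$$W(x)^2\le\Big(\eta^2\sum_ig_i^2\sum_{j\ne i}\bar Q_{ij}\frac{\chi_j}{\chi_i}\Big)\,4x^TMx.$$

So $\operatorname{Var}W\le4\eta^2\|g\|^2$. By (10), some scalar $b$ satisfies

$$\operatorname{Var}(T-bZ-T_0)\le CD^8\lambda^{-1}\eta^2\|g\|^2\le\eta\rho\|g\|^2.$$

Extend $g$ by zero to $V$. For every $y\in\mathbb R^V$,

$$2y\cdot g-\operatorname{Var}(y\cdot Y)=g^T(I-K)g-\operatorname{Var}(y\cdot Y-T_0).$$

Maximize the left side over the span of the known coefficient vectors of $T$ and $Z$. The maximum is within $\eta\rho\|g\|^2$ of $g^T(I-K)g$, and is at most $2\|g\|^2$. The span has dimension at most two, so using sample variances changes the maximum by at most $C\eta\rho\|g\|^2$.

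Subtracting the result from $g^T(I-\tilde K)g$ estimates $g^TEg$. The errors sum to at most $C\eta\rho\|w\|^2\le C\eta\,\mathcal E(w)$. Together with (9), this proves the lemma. ∎

### C.3 Estimating Resolvent Entries

**Lemma 3.** *From $O((\eta\rho)^{-2}\log N)$ fresh samples, with failure probability at most $N^{-7}$, one can compute a symmetric $\hat\Gamma$ with $|\hat\Gamma-\Gamma|\le C\ell\eta\,\bar\Gamma+N^C\zeta$.*

*Proof.* Define $\tilde\Gamma$, $H$ and $H^+$ like $\Gamma$, with $K$ replaced by $\tilde K$, $P$ and $K^+$ respectively. Then $|\tilde\Gamma|\le H\le H^+$ and $|\Gamma|\le H^+$.

**Step 1: Linearize.** Truncate the power series of $H^+$ and $(H^+)^3$ at degree $m=\lceil C\ell/\rho\rceil$. The tails have norm at most $\zeta$, and $\eta m^2$ is small. Thus

$$H^+\le2\bar\Gamma+N^C\zeta,\qquad(H^+)^3\le m^2H^++\zeta.\tag{11}$$

For the first bound, remove the term $(\zeta/\eta)\mathbf 1\mathbf 1^T$ by the resolvent identity and use $(1+\eta)^m\le2$.

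We have $\Gamma=\tilde\Gamma+\tilde\Gamma E\tilde\Gamma+\tilde\Gamma E\tilde\Gamma E\Gamma$ and $K^+H^+\le2H^+$. Therefore

$$|\Gamma-\tilde\Gamma-\tilde\Gamma E\tilde\Gamma|\le4\eta^2(H^+)^3\le\eta H^++\zeta.\tag{12}$$

Fix $x,y\in L$. It remains to estimate $\varphi^TE\psi$, where $\varphi=\tilde\Gamma e_x$ and $\psi=\tilde\Gamma e_y$.

**Step 2: Balance the two columns.** Put $b=e_x+\zeta\mathbf 1$ and $b'=e_y+\zeta\mathbf 1$. Let $\bar\varphi=Hb$, $\bar\psi=Hb'$ and $\beta=b^TH^+b'$. By (11), $\beta\le2\bar\Gamma_{xy}+N^C\zeta$. Define entrywise

$$r=\sqrt{\bar\psi/\bar\varphi},\qquad h=\sqrt{\bar\varphi\bar\psi},\qquad f=r\varphi,\qquad f'=\psi/r.$$

All these vectors are computable from $\tilde K$, and $|f|,|f'|\le h$. The entries of $\bar\varphi$ and $\bar\psi$ lie in $[\zeta/2,4/\rho]$. So $u=\log(\bar\varphi/\bar\psi)$ satisfies $|u|\le\ell$.

Let $t_{ij}=r_j/r_i$ and $\delta_{ij}=|t_{ij}^{1/2}-t_{ij}^{-1/2}|$. The inequality $(\sqrt a-\sqrt{a'})^2\le\frac14(a-a')\log(a/a')$ gives

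$$\sum_{i,j}P_{ij}h_ih_j\delta_{ij}^2\le\frac14\sum_{i,j}P_{ij}(\bar\varphi_i\bar\psi_j-\bar\varphi_j\bar\psi_i)(u_i-u_j)=\frac12\sum_iu_i(\bar\psi_ib_i-\bar\varphi_ib'_i)\le\ell\beta.\tag{13}$$

Since $((1+\rho)I-\tilde K)\varphi=e_x$, expanding the square and applying (13) gives

$$\mathcal E(f)=r_x^2\varphi_x+\frac12\sum_{i,j}\tilde K_{ij}\varphi_i\varphi_j(r_i-r_j)^2\le2\ell\beta.\tag{14}$$

The same bound holds for $f'$. Applying Lemma 2 to $f+f'$ and $f-f'$ therefore estimates $f^TEf'$ to error $C\eta\ell\beta$.

**Step 3: Undo the balancing.** By the symmetry of $E$,

$$\varphi^TE\psi-f^TEf'=\frac12\sum_{i,j}E_{ij}q_{ij},\qquad q_{ij}=f_if'_j(t_{ij}-1)+f_jf'_i(t_{ij}^{-1}-1).$$

Separate the symmetric and antisymmetric parts of $f_if'_j$, and use $|t_{ij}-t_{ij}^{-1}|\le\delta_{ij}^2+2\delta_{ij}$. This gives

$$|q_{ij}|\le|f_if'_j-f_jf'_i|\,\delta_{ij}+2h_ih_j\delta_{ij}^2.$$

Put $a=f/h$, $a'=f'/h$ and $\omega_{ij}=\operatorname{sgn}\tilde K_{ij}$. Since $|a|,|a'|\le1$,

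$$|f_if'_j-f_jf'_i|\le h_ih_j\big(|a_i-\omega_{ij}a_j|+|a'_i-\omega_{ij}a'_j|\big).$$

Cauchy–Schwarz gives $Ph\le(1+\rho)h$, and hence

$$\sum_{i,j}P_{ij}h_ih_j(a_i-\omega_{ij}a_j)^2\le2\mathcal E(f).$$

The same holds for $a'$ and $f'$. Combining these bounds with (13), (14) and Cauchy–Schwarz yields $\sum_{i,j}P_{ij}|q_{ij}|\le C\ell\beta$.

For the remainder of $K^+$, use the cruder bound $|q_{ij}|\le2(\bar\varphi_i\bar\psi_j+\bar\varphi_j\bar\psi_i)$. Since $H(K^+-P)H\le H(K^+-P)H^+=H^+-H$, it gives

$$\sum_{i,j}(K^+-P)_{ij}|q_{ij}|\le4\beta.$$

Thus $|\varphi^TE\psi-f^TEf'|\le C\eta\ell\beta$.

For each unordered pair $x,y$, let $\hat\Gamma_{xy}$ be $\tilde\Gamma_{xy}$ plus the estimate of $f^TEf'$. One batch of samples serves all pairs, since the test vectors depend only on earlier batches. Equations (11) and (12) and a union bound complete the proof. ∎

### C.4 Completing the Proof

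In each phase, apply Lemma 3 and substitute $\hat\Gamma,\tilde B,\tilde\Phi$ into (3). The entries of $\bar\Gamma$ are at most $1/\rho$. The entries of $\bar B$ are at most $\sqrt N$, because $\bar M\succ0$. So (6) is preserved with

$$\eta\mapsto C\ell\eta\le\Lambda^3\eta,\qquad\zeta\mapsto N^C\zeta.$$

Starting from $\zeta=N^{-30-Ck}$ keeps both parameters in their required ranges for all $k$ phases.

At the end, $Y_L$ equals $c\rho^{k/2}X_L$ plus independent isotropic noise of variance at least one. Therefore

$$\Phi=J_{AL}(J_{LL}+tI)^{-1}J_{LA}\quad\text{for some }0<t\le c^2\rho^k\le N^{-12},$$

and the same formula holds with bars. Hence $\bar\Phi\le\bar F$, and (A1) gives $|F-\Phi|\le N^4t\le N^{-8}$. Taking $\hat F=\tilde\Phi$ proves Proposition 2. ∎
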